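# Information Processing Capacity without Fading Memory: Quantization and a Weyl Law for Accessible Invertible Systems

Claude

*Autonomous unpublished manuscript*

**A system with fading memory, read through $N$ independent observation functions, has total information processing capacity $N$. We determine what replaces this law when fading memory is not assumed. We treat invertible analytic systems of finite dimension $d$ that are driven by i.i.d. uniform inputs and satisfy a rank condition (accessibility), in a compactly supported ergodic stationary regime. The observation functions are arbitrary, except that they must vanish outside a region where the stationary density is bounded below. Exactly three behaviours occur. If the top Lyapunov exponent is negative or zero, there is an integer $n$ such that every choice of $N$ observation functions has total capacity $N/n+O(1)$. If it is positive and the system is dissipative, the optimal total capacity is asymptotic to a constant times $N^{1-D/d}(\log N)^m$, where $0<D<d$ and $m$ is an integer. If the system is conservative, it computes nothing. One scalar input suffices, and the hypotheses hold for almost every tanh echo state network at all nonzero gains.**

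Dambre, Verstraeten, Schrauwen and Massar [1] measured the computation performed by a driven system as follows. They took an orthogonal basis of functions of the input history and summed the accuracies with which a linear readout reproduces them. With $N$ independent observation functions this sum is at most $N$, and under fading memory it equals $N$. In their simulations the total drops once the gain passes the edge of stability. Their theory does not say what it becomes.

Later work has identified the missing capacity with explicitly time-dependent terms [2], with the disagreement between replicas receiving the same input [3,4], and with noise [5,6]. These approaches express the remaining capacity through covariances that must be measured or computed case by case. They leave open whether a chaotic system has bounded capacity, whether well-chosen nonlinear observations can recover what is lost, and whether any law survives that is independent of the observations.

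We answer these questions for the class of systems described above. Up to and including the edge of chaos, the asymptotic capacity per observation function can only be $1,\frac12,\frac13,\dots$, and it does not depend on what is observed. Beyond the edge, no choice of observations keeps a positive fraction. Dissipation nevertheless forces the total capacity to grow as a power of $N$. Proofs are given in the supplementary material.

## Results

**Dynamical systems.** The state space $M$ is $\mathbb R^d$ or a flat $d$-dimensional torus, and
$$x(t)=T_{u(t)}(x(t-1)).$$
The inputs are independent and uniform on a cube $U$, for example $[-1,1]$. We assume throughout that $T_u(x)$ is real analytic in $(x,u)$ near $M\times U$, and that each $T_u$ is injective with invertible derivative. This is what we mean by *invertible*. For a word $\mathbf u=(u_1,\dots,u_j)$, write $T_{\mathbf u}=T_{u_j}\circ\dots\circ T_{u_1}$.

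Fix an ergodic stationary probability measure $\mu$ with compact support $X$. The system is *conservative* if every $T_u$ preserves $\mu$, and *dissipative* otherwise. Let $\lambda$ be the top Lyapunov exponent of $\mu$, and put
$$\Lambda(s)=\lim_{j\to\infty}\frac1j\log\sup_{x\in X,\ |\xi|=1}E\,|DT_{(u_1,\dots,u_j)}(x)\xi|^{-s}.$$
This moment Lyapunov function is finite and convex, with $\Lambda(0)=0$.

**Definition 1.** The system is *accessible* if, for all $x\ne y$ in $X$ and all $\xi\neq0$, each of the maps
$$\mathbf u\mapsto(T_{\mathbf u}x,\,T_{\mathbf u}y),\qquad \mathbf u\mapsto(T_{\mathbf u}x,\,DT_{\mathbf u}(x)\xi)$$
has rank $2d$ at some word of some length.

This is forward accessibility in the sense of control theory [7], imposed on pairs of states and on tangent vectors. We do not assume that either motion is irreducible or mixing.

**Capacity without fading memory.** Accessibility implies that $\mu$ has a smooth density $p$. A *window* is a nonempty open set $O$ whose boundary has zero volume and on whose closure $p>0$. On a torus with $p>0$ one may take $O=M$. *Observation functions* are linearly independent elements $f_1,\dots,f_N$ of $L^2(\mu)$ that vanish outside a fixed window.

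Let $\omega=(u(t))_{t\le0}$ be the input history and let $x=x(0)$ be the stationary state. A task is a square-integrable function $z(\omega)$. Its capacity, in the large-sample limit of [1], is
$$C[z]=1-\min_{w}\frac{E\big(z-\sum_iw_if_i(x)\big)^2}{Ez^2}.$$
The total capacity $C_{TOT}$ is the sum of $C[z]$ over an orthonormal basis of tasks.

Let $\mu_\omega$ be the conditional law of $x$ given $\omega$. Define an operator $0\le Q\le I$ on $L^2(O,\mu)$ by
$$\langle f,Qg\rangle=E[\mu_\omega(f)\,\mu_\omega(g)].$$
The following identity is known in several forms [4–6].

**Proposition 2.** *If $f_1,\dots,f_N$ are orthonormal, then $C_{TOT}=\sum_i\langle f_i,Qf_i\rangle$.*

Indeed, a unit task has capacity $\sum_iE[z\,\mu_\omega(f_i)]^2$, and Parseval's identity gives the sum. If $Q$ is compact, with eigenvalues $c_1\ge c_2\ge\dots$, the largest total capacity of $N$ observation functions is therefore $c_1+\dots+c_N$.

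**The three laws of total capacity.** Our main result is the following.

**Theorem 3.** *Consider an accessible system as above, and fix a window. Exactly one of the following cases occurs.*

*(a) $\lambda\le0$. There is an integer $n\ge1$ such that $\mu_\omega$ is almost surely uniform on $n$ points. There is a constant $C$ such that, for every $N$ and every choice of $N$ observation functions,*
$$\Big|\,C_{TOT}-\frac Nn\,\Big|\le C. \tag{1}$$

*(b) $\lambda>0$ and the system is dissipative. Then $\Lambda$ has a unique positive zero $D$, and $D<d$. The operator $Q$ is compact, and there are $\kappa>0$ and an integer $m\ge0$ such that*
$$c_N\sim\kappa\,N^{-D/d}(\log N)^m,\qquad \max_{f_1,\dots,f_N}C_{TOT}\sim\frac{\kappa}{1-D/d}\,N^{1-D/d}(\log N)^m. \tag{2}$$
*The indicators of the cubes of a fine grid that lie in $O$ attain this order. If every forward orbit of (state, unit tangent vector) is dense in $X\times\mathbb S^{d-1}$, then $m=0$.*

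*(c) The system is conservative. Then $\lambda>0$, and every task of mean zero has capacity zero.*

The numbers $n$, $D$ and $m$ do not depend on the window. The equality $C_{TOT}=N$ of [1] corresponds to $n=1$. Case (a) includes the critical value $\lambda=0$. The maximum in (2) ranges over all observation functions in the window, however irregular they are.

**Memory in the chaotic regime.** The growing capacity in (2) cannot be supplied by tasks that depend on a bounded number of recent inputs. Let $C^{(j)}$ be the total capacity over tasks that depend only on the last $j$ inputs. Write $\Lambda'_\pm(D)>0$ for the one-sided derivatives of $\Lambda$ at $D$.

**Theorem 4.** *In case (b), observe the $N$ grid indicators, and fix $\delta>0$. As $N\to\infty$,*
$$\frac{C^{(j)}}{C_{TOT}}\to0\ \text{ if }\ j\le\frac{(1-\delta)\log N}{d\,\Lambda'_+(D)},\qquad \frac{C^{(j)}}{C_{TOT}}\to1\ \text{ if }\ j\ge\frac{(1+\delta)\log N}{d\,\Lambda'_-(D)}.$$

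The eigenvalue law also gives the cost of suppressing chaos by ensemble averaging [8].

**Corollary 5.** *In case (b), drive $R$ copies with the same input, starting them independently from $\mu$ in the remote past. Average each of the first $N$ eigenfunctions of $Q$ over the copies. Then $C_{TOT}/N\to1$ if and only if $R\,N^{-D/d}(\log N)^m\to\infty$.*

Thus $o(N)$ copies restore the full capacity to leading order.

**Influence of noise.** The experiments in [1] show that a second, unobserved input reduces the usable capacity. In fixed dimension it can make that capacity bounded.

**Theorem 6.** *Let the input be a pair $(u,v)$, and let tasks depend on the history of $u$ alone. In place of Definition 1, assume that for each $x\in X$ the derivative of $T_{(\mathbf u,\mathbf v)}x$ with respect to $\mathbf v$ has rank $d$ at some word. Then, for each window, $C_{TOT}$ is bounded independently of $N$ and of the observation functions.*

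**Connections with other areas.** The measures $\mu_\omega$ are the sample measures of random dynamics. Le Jan [9] showed that they are finitely supported when $\lambda<0$. For nondegenerate stochastic differential equations, Baxendale and Stroock [10] proved that a zero of the moment Lyapunov function gives two-sided bounds on the probability that two trajectories are close. Baxendale [11] treated the critical case. Goverse, Homburg and Lamb [12] obtained analogues for random circle endomorphisms, and the same exponent describes clustering in compressible flows [13].

The exponent $D$ and the use of powers of the distance as test functions come from this literature. Bounds on the mass near the diagonal do not, however, control arbitrary observation functions. For that we prove an asymptotic formula for the two-point density together with all its derivatives. It holds with a scalar input and without irreducibility.

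The proof adapts Goldie's implicit renewal method [14] and a smoothing property of the kind known for Radon transforms [15]. It also uses the entropy identity of [16] and the Weyl law of Birman and Solomyak [17,18].

**Applications.** Consider the echo state network of [1] with $d$ neurons, a scalar input and an optional bias:
$$T_u(x)=\tanh(Wx+vu+b).$$
Accessibility of a single trajectory of such networks was studied in [19].

**Proposition 7.** *Suppose that $W$ is invertible, that $W$ and $W^{-1}v$ have no zero entries, and that the numbers $|v_i|$ are distinct and nonzero. Then the network is accessible and dissipative for every ergodic stationary measure.*

These conditions hold almost surely for the random weights of [1], and they are unaffected by nonzero feedback and input gains. Such a network therefore obeys (1) when $\lambda\le0$ and (2) when $\lambda>0$. Theorem 6 applies to any additional input whose weights satisfy the same conditions, however weak it is.

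Values $n>1$ do occur. For small $\iota\neq0$, the neuron $\tanh(-2x+\iota u)$ exchanges two intervals on which it contracts, and the stationary measure on these intervals has $n=2$.

The next example has a provably positive exponent.

**Proposition 8.** *Let $0<a<1$, $A>2$ and $U=[-1,1]$. The dissipative standard map*
$$x_{j+1}=-x_{j-1}+a\sin x_{j-1}+A\cos x_j+\pi u_{j+1}\pmod{2\pi}$$
*falls under case (b), with $d=2$, $m=0$ and $O$ equal to the whole torus.*

## Discussion

For accessible invertible systems, the conservation law of [1] is one case of a complete classification. Without chaos, the capacity per observation function is the reciprocal of the number of possible responses to an input history. With chaos, it tends to zero at a rate set by the linearized dynamics. Dissipation is necessary for any computation and sufficient for unbounded total capacity.

The results have limits. The dimension is fixed while the number of observation functions grows, so they do not give the capacity of the $d$ raw neuron outputs. Observations that concentrate where the stationary density vanishes are excluded. So are non-invertible and infinite-dimensional systems, including the logistic map and the reaction–diffusion system of [1]. We do not determine the sign of $\lambda$ for a given network, and we do not know whether $m>0$ occurs.

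## Supplementary material

A set is *invariant* if every input maps it into itself. The support $X$ is invariant by stationarity and continuity. We use three published results in the following forms.

- **Krein–Rutman [20].** If a positive operator on a Banach lattice has a compact power and spectral radius $\rho>0$, then it and its adjoint have nonnegative eigenvectors for $\rho$. If the operator is irreducible, then $\rho$ is algebraically simple.
- **Delange [21].** Let $F$ be nondecreasing. Suppose that $\int_0^\infty e^{-wt}dF(t)$ converges for $\operatorname{Re}w>1$ and continues meromorphically across $\operatorname{Re}w=1$. If its only pole on that line is $w=1$, with leading term $a(w-1)^{-m-1}$, then $F(\tau)\sim a e^\tau\tau^m/m!$.
- **Birman–Solomyak [17; 18, eq. (1.7)].** A classical pseudodifferential operator of order $-D<0$ on a closed $d$-manifold, with principal symbol $a$, has singular values $s_N$ satisfying
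$$\lim_N N^{D/d}s_N=\Big(\frac1{d(2\pi)^d}\iint_{|\xi|=1}|a(x,\xi)|^{d/D}\,d\xi\,dx\Big)^{D/d}.$$

### S1. Averaging over inputs improves regularity

**Lemma 9.** *Let $B$ be a compact subset of an analytic Riemannian manifold. Let $G(z,\mathbf u)$ be analytic near $B\times U^k$, with values in such a manifold of the same dimension. Suppose that each $G(\cdot,\mathbf u)$ is an injective local diffeomorphism and that each $G(z,\cdot)$, $z\in B$, is a submersion somewhere. Then there is $\gamma\in(0,\frac12)$ such that, for every smooth weight $a$ vanishing for $z\notin B$, the operator*
$$\mathcal Af(z)=\int_{U^k}a(z,\mathbf u)\,f(G(z,\mathbf u))\,d\mathbf u$$
*is bounded from bounded Borel functions to $C^{2\gamma}$, and from the Sobolev space $H^\sigma$ to $H^{\sigma+\gamma}$ for every real $\sigma$. The bounds are uniform over $C^\infty$-compact families of such data.*

*Proof.* Put $J=\det(\partial_{\mathbf u}G\,\partial_{\mathbf u}G^*)$. For each $z$ this is a nonzero analytic function of $\mathbf u$, so it vanishes to finite order at every point. By compactness, $B\times U^k$ is covered by finitely many boxes, on each of which a directional $\mathbf u$-derivative of $J$ of some order is bounded away from zero. The one-dimensional van der Corput sublevel estimate and Fubini's theorem give
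$$\operatorname{vol}\{\mathbf u:J(z,\mathbf u)\le\delta\}\le C\delta^{2c}$$
uniformly in $z$, for some $c\in(0,\frac12]$.

Choose a smooth cutoff with gradient $O(1/\delta)$. It should vanish where $J\le\delta$ or $\operatorname{dist}(\mathbf u,\partial U^k)\le\delta$, and equal one where both quantities exceed $2\delta$. Write $\mathcal A=\mathcal A'+\mathcal A''$, where $\mathcal A'$ contains the cutoff.

The operator $\mathcal A''$ has norm $O(\delta^c)$ on $L^\infty$. It has the same bound on $L^2$, by Cauchy–Schwarz in $\mathbf u$ and a change of variables in $z$. For $\mathcal A'$ and smooth $f$, use
$$\partial_z(f\circ G)=w\cdot\partial_{\mathbf u}(f\circ G),\qquad w=\partial_{\mathbf u}G^*(\partial_{\mathbf u}G\,\partial_{\mathbf u}G^*)^{-1}\partial_zG.$$
Integration by parts in $\mathbf u$ bounds the first derivatives of $\mathcal A'f$ by $C\delta^{-2}\|f\|$, in both $L^2$ and $L^\infty$.

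In a chart, translation by $h$ therefore changes $\mathcal Af$ by at most $C(\delta^c+|h|\delta^{-2})\|f\|$ in either norm. Optimizing $\delta$ gives $C|h|^{2\gamma}\|f\|$, with $2\gamma=c/(c+2)$. This proves the case $\sigma=0$. It also proves the Hölder bound, which extends to Borel $f$ by bounded pointwise limits.

The exponent $\gamma$ does not depend on $a$. A derivative of $\mathcal Af$ is a sum of operators of the same form applied to $f$ and its derivatives. Conversely, since $\partial_zG$ is invertible, $\mathcal A(\partial f)=\mathcal A_0f+\sum_i\partial_i\mathcal A_if$ with operators $\mathcal A_i$ of the same form. These identities give all integer $\sigma$, and interpolation gives the rest. Every step is uniform over compact families. ∎

### S2. The motion of two points

Let $Z=\{(x,y)\in X^2:x\neq y\}$ and $r=\operatorname{dist}(x,y)$. Let $P$ be the Markov operator of two states receiving the same input. Near the diagonal write $y=x+r\theta$ and $t=-\log r$. In the coordinates $(x,\theta,t)$, a word of fixed length acts by
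$$(x,\theta,t)\mapsto\Big(T_{\mathbf u}x,\ \frac{\mathsf A\theta}{|\mathsf A\theta|},\ t-\log|\mathsf A\theta|\Big),\qquad \mathsf A=\int_0^1DT_{\mathbf u}(x+\tau r\theta)\,d\tau. \tag{3}$$
The matrix $\mathsf A$ is analytic up to $r=0$. There (3) becomes the tangent dynamics, which acts on $S=X\times\mathbb S^{d-1}$.

The rank conditions are open and persist when a word is lengthened. By compactness, one length $k$ works near $S\times\{0\le r\le r_0\}$, for some small $r_0$, and also near $Z\cap\{r\ge r_0\}$. We fix this $k$. Lemma 9 applies uniformly to all shells $|t-\tau|\le C$, because after translation in $t$ they form a compact family with parameter $e^{-\tau}$. We fix one $\gamma$ for all applications of the lemma.

**Lemma 10.** *(i) The measure $\mu$ has a smooth density and is the only stationary probability on $X$. The set $X$ has no proper nonempty closed invariant subset.*

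*(ii) Every finite $P$-stationary measure $\nu$ on $Z$ has a smooth density off the diagonal. For each $l$ there are $C$ and $R$ such that its density $g$ in the coordinates $(x,\theta,t)$ satisfies, for all large $\tau$,*
$$\|g\|_{C^l(|t-\tau|\le1)}\le C\,\nu(|t-\tau|\le R). \tag{4}$$

*Proof.* For a smooth $f$ supported in one shell, $\nu(f)=\nu(\psi P^kf)$. Here $\psi$ is a cutoff supported where the rank condition holds, and equal to one on the part of $Z$ in a larger shell. Such a shell exists because $k$ steps change $t$ by a bounded amount.

By Lemma 9, an $H^{-\sigma}$ bound for $\nu$ on the larger shell gives an $H^{-\sigma+\gamma}$ bound on the smaller one. For large $\sigma$, the initial norm is controlled by the mass. Finitely many iterations and Sobolev embedding prove (4). The same argument applies away from the diagonal, and to $\mu$.

If $\mu'\ne\mu$ were another ergodic stationary probability on $X$, choose a set $E$ with $\mu(E)=1$ and $\mu'(E)=0$. By Lemma 9, the probability of being in $E$ after $k$ steps is continuous in the starting point. It equals one on $\operatorname{supp}\mu=X$ and zero on $\operatorname{supp}\mu'$, which is impossible. Finally, every nonempty closed invariant subset of $X$ carries a stationary probability, so it equals $X$. ∎

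Let $\mu_{\omega,j}=(T_{u(0)}\circ\dots\circ T_{u(1-j)})_*\mu$. This is the law of $x$ given the last $j$ inputs, so it is a martingale converging to $\mu_\omega$. Hence
$$\nu_j:=E[\mu_{\omega,j}\otimes\mu_{\omega,j}]=(\mu\otimes\mu)P^j$$
converges weakly to the stationary measure $\bar\nu=E[\mu_\omega\otimes\mu_\omega]$.

Both the diagonal and $Z$ are invariant. Lemma 10(i) therefore gives
$$\bar\nu=\alpha\,\mu_{\rm diag}+\nu,\qquad \langle f,Qf\rangle=\alpha\|f\|^2+\iint f(x)f(y)\,d\nu. \tag{5}$$
Here $\mu_{\rm diag}$ is the copy of $\mu$ on the diagonal, and $\nu$ is stationary on $Z$.

For a cube $B$, Jensen's inequality gives $E\mu_{\omega,j}(B)^2\le E\mu_\omega(B)^2$. Sum this over a grid of mesh comparable to $\varepsilon$, and bound the products of masses of adjacent cubes by sums of squares. We obtain
$$\nu_j(r<\varepsilon)\le C\,\bar\nu(r<C\varepsilon)\qquad\text{for all }j,\varepsilon. \tag{6}$$
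Taking $j=0$ shows that $\bar\nu$ charges every neighbourhood of the diagonal.

### S3. The tangent operators

For $z=(x,\theta)\in S$, let $z_j$ be its image after $j$ random inputs, and let $\ell_j=\log|DT_{(u_1,\dots,u_j)}(x)\theta|$. For complex $s$ define
$$L_sf(z)=E[e^{-s\ell_1}f(z_1)].$$
By Lemma 9, $L_s^k$ maps bounded functions to $C^{2\gamma}(S)$. It is therefore compact on both $C(S)$ and $C^\gamma(S)$. For real $s$, the spectral radius of $L_s$ on either space is $e^{\Lambda(s)}$.

An analytic map that is a submersion somewhere on a connected domain is a submersion almost everywhere. Consequently, from every starting point,
$$(z_k,\ell_k)\ \text{has an absolutely continuous law on }M\times\mathbb S^{d-1}\times\mathbb R. \tag{7}$$

**Lemma 11.** *(i) If $\Lambda(\sigma)=0$ and $\tau\ne0$ is real, then $I-L_{\sigma+i\tau}^k$ is invertible on $C^\gamma(S)$.*

*(ii) If $\lambda>0$, then $\Lambda(s)<0$ for small $s>0$.*

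*(iii) If $\lambda\le0$, then $\min_SL_s^j1\to\infty$ for every $s>0$.*

*Proof.* (i) By compactness it suffices to exclude a nonzero $f$ with $L_{\sigma+i\tau}^kf=f$. Put $g=|f|$ and $L=L_\sigma^k$. Then $g\le Lg$. The inequality is strict wherever $Lg>0$, because (7) prevents $e^{-i\tau\ell_k}f(z_k)$ from having a constant phase.

Let $E$ be the closed set on which all $L^jg$, $j\geq0$, vanish. Words of length $k$ preserve $E$, so $L$ acts on the continuous functions vanishing on $E$. Its spectral radius there is at most one, and it is at least one because $L^jg\ge g$.

Krein–Rutman gives a nonzero measure $\eta$ on $S\setminus E$ with $\eta L=\eta$. Then $\eta(Lg-g)=0$, which forces $\eta(Lg)=0$. Hence $\eta(L^jg)=0$ for every $j$, so $\eta$ is carried by $E$. This is a contradiction.

(ii) Every stationary probability $\pi$ on $S$ projects to $\mu$, and is absolutely continuous by (7). By Oseledets' theorem, all directions outside a proper subspace grow at rate $\lambda$. Therefore
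$$\int E\ell_1\,d\pi=\lambda. \tag{8}$$
Weak limits of Cesàro averages of the laws of $z_j$ are stationary, even when the starting point varies. Hence $E\ell_j/j\to\lambda$ uniformly on $S$. Choose $j$ with $E\ell_j\ge1$ everywhere. Then $L_s^j1\le1-s+O(s^2)$, which proves (ii).

(iii) Let $S_0\subset S$ be a minimal nonempty closed invariant set. Krein–Rutman gives a nonzero $h\ge0$ on $S_0$ with $L_sh=\rho_0h$ and $\rho_0>0$. Its zero set is invariant, so $h>0$. Jensen's inequality, strict by (7), gives
$$k\log\rho_0+\log h(z)>E[-s\ell_k+\log h(z_k)].$$
Integrate against a stationary probability on $S_0$ and use (8). This gives $\log\rho_0>-s\lambda\ge0$, so $L_s^j1\to\infty$ uniformly on $S_0$.

Accessibility gives each minimal set a nonempty interior. The closure of the forward orbit of any $z\in S$ contains a minimal set, so some word takes $z$ into the interior of that set. All points near $z$ then enter it at a fixed time with probability bounded below. Thus $L_s^j1\to\infty$ uniformly near $z$. Compactness of $S$ finishes the proof. ∎

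### S4. Comparison with the tangent motion

Let $0\le\chi(r)\le1$ be a smooth cutoff, equal to one near zero and supported in $r<r_0$. For $f\in C^\gamma(S)$ put
$$V_s[f]=\chi(r)\,r^{-s}f(x,\theta).$$
Since $\mathsf A=DT_u(x)+O(r)$ in (3),
$$|PV_s[f]-V_s[L_sf]|\le C\|f\|_{C^\gamma}\,r^{\gamma-\operatorname{Re}s}\quad\text{on }Z, \tag{9}$$
locally uniformly in $s$.

For $s>0$ and $\beta>e^{\Lambda(s)}$, define $W_{s,\beta}=V_s[(\beta-L_s)^{-1}1]$. We have $(\beta-L_s)^{-1}1\ge1/\beta$, so $W_{s,\beta}\asymp r^{-s}$ near the diagonal. By (9),
$$PW_{s,\beta}=\beta W_{s,\beta}-r^{-s}(1+O(r^\gamma))\ \text{ near the diagonal},\qquad PW_{s,\beta}\le\beta W_{s,\beta}+C\ \text{ on }Z. \tag{10}$$

For the measure $\nu$ in (5), put
$$D_\nu=\sup\{s:\nu(r^{-s})<\infty\},\qquad \mathcal M_s(f)=\nu(V_s[f]).$$
For $\operatorname{Re}s<D_\nu$, stationarity gives
$$\mathcal M_s(f-L_sf)=\mathcal E_s(f),\qquad \mathcal E_s(f):=\nu(PV_s[f]-V_s[L_sf]). \tag{11}$$
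By (9), $\mathcal E_s$ is a holomorphic family of functionals on $C^\gamma(S)$ in the larger half-plane $\operatorname{Re}s<D_\nu+\gamma$.

Lemma 11(i) with $\sigma=0$ and the analytic Fredholm theorem show that
$$(I-L_s)^{-1}=(I+L_s+\dots+L_s^{k-1})(I-L_s^k)^{-1}$$
is meromorphic on $\mathbb C$. Hence $\mathcal M_s=\mathcal E_s(I-L_s)^{-1}$ continues meromorphically to the larger half-plane.

By Landau's theorem, the Laplace transform of a positive measure is singular at a finite abscissa of convergence. Thus
$$\text{if }D_\nu<\infty,\ \text{ then }\mathcal M_s(1)\text{ has a pole at }s=D_\nu. \tag{12}$$
Since $\mathcal M_s(1)$ stays bounded as $s\uparrow0$, it follows that $D_\nu>0$.

### S5. Proof of Theorem 3(a) and (c)

Let $\lambda\le0$ and choose $0<s<D_\nu$. By Lemma 11(iii) and (3), there are $j$ and $c$ such that $P^jr^{-s}\ge2r^{-s}$ wherever $r^{-s}>c$.

The $\nu$-integrable function $F=(r^{-s}-c)_+$ then satisfies $P^jF\ge F$, strictly where $F>0$. Stationarity forces $\nu(F>0)=0$. So $\nu$ is supported away from the diagonal, and (6) implies $\alpha>0$.

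By Lemma 10, $\nu$ has a smooth compactly supported density, which is the kernel of a trace class operator. Since $p$ is bounded below on $O$, equation (5) shows that $Q-\alpha I$ is trace class. Proposition 2 gives
$$|C_{TOT}-\alpha N|\le\|Q-\alpha I\|_1.$$

It remains to identify $\alpha$, for which we follow the usual argument for sample measures [9]. Since $\alpha>0$, the measure $\mu_\omega$ has atoms with positive probability. We have $\mu_\omega=(T_{u(0)})_*\mu_{\omega'}$, where $\omega'$ is the preceding history. By injectivity, the largest mass of an atom and the number $n$ of atoms of that mass are shift invariant. They are therefore almost surely constant.

Let $\mu'_\omega$ be uniform on these $n$ atoms. It obeys the same recursion, so its mean is stationary and equals $\mu$. Its conditional mean given the last $j$ inputs is thus $\mu_{\omega,j}$. Letting $j\to\infty$ gives $\mu'_\omega=\mu_\omega$. Hence $\alpha=1/n$, which proves (a).

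If the system is conservative, then $\mu_\omega=\mu$, so the state is independent of the input history. Since $\mu$ has no atoms, (a) excludes $\lambda\le0$. This proves (c). ∎

### S6. Proof of Theorem 3(b)

**Step 1: $0<D<d$.** The density $p$ is bounded and compactly supported, so its entropy is finite. A change of variables and stationarity give
$$e_p:=-E\int\log|\det DT_u|\,d\mu=E\,\mathrm{KL}\big((T_u)_*\mu\,\|\,\mu\big).$$
This is positive for a dissipative system, since $(T_u)_*\mu\ne\mu$ on a relatively open set of inputs.

The mean of $|\mathsf A\theta|^{-d}$ over the unit sphere is $1/|\det\mathsf A|$. Jensen's inequality therefore gives
$$\sup_SL_d^j1\ge E\int|\det DT_{(u_1,\dots,u_j)}|^{-1}d\mu\ge e^{je_p}.$$
Thus $\Lambda(d)>0$. By Lemma 11(ii) and convexity, $\Lambda$ has a unique positive zero $D<d$. It is negative on $(0,D)$ and positive beyond $D$.

**Step 2: $\alpha=0$ and $D_\nu=D$.** For $0<s<D$, use (10) with $\beta<1$. Since $\nu_0(r^{-s})<\infty$, the moments $\nu_j(r^{-s})$ are bounded. Lower semicontinuity gives $\bar\nu(r^{-s})<\infty$. Hence $\alpha=0$ and $D_\nu\ge D$.

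Now let $s>D$ and $\rho=e^{\Lambda(s)}>1$. Choose a nonzero $h\ge0$ with $L_sh=\rho h$. Choose $s'\in(0,s)$ with $s-s'<\gamma$. Convexity gives $e^{\Lambda(s')}<\rho$, so we may define
$$F=V_s[h]-A\,W_{s',\rho},\qquad A\ge1.$$
By (9) and (10), $PF\ge\rho F$ for $r<r_1$, where $r_1$ is independent of $A$. For large $A$ we also have $F\le0$ on $r\ge r_1$. Consequently $PF_+\ge\rho F_+$ on all of $Z$.

The open set $\{p>0\}$ is dense in $X$ and $h$ is continuous, so $\nu_0(F_+)>0$. It follows that $\nu_j(r^{-s})\ge c\rho^j$. By (6), $\nu(r^{-s})=\infty$. Therefore $D_\nu=D$.

**Step 3: the density near the diagonal.** By (12), $\mathcal M_s(1)$ has a pole at $D$. Let $m+1$ be its order. Lemma 11(i) excludes other poles on $\operatorname{Re}s=D$.

For real $s<D$ we have $|\mathcal M_s(f)|\le\|f\|_\infty\mathcal M_s(1)$. Hence
$$\eta(f)=\lim_{s\uparrow D}(D-s)^{m+1}\mathcal M_s(f)$$
defines a nonzero positive measure on $S$. Equation (11) gives $\eta L_D=\eta$, so the support of $\eta$ is invariant. By Lemma 10(i), it projects onto all of $X$.

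For a strictly positive $f\in C^\gamma(S)$, put $F(\tau)=\int_{t\le\tau}e^{(D+1)t}\chi f\,d\nu$. Its Laplace–Stieltjes transform is $\mathcal M_{D+1-w}(f)$. Delange's theorem gives $F(\tau)\sim\eta(f)e^\tau\tau^m/m!$. Taking differences yields the vague convergence
$$e^{D\tau}\tau^{-m}\,\nu(dx,d\theta,\tau+dt)\ \longrightarrow\ \frac1{m!}\,\eta(dx,d\theta)\,e^{-Dt}dt.$$
By (4), the densities on the left are locally bounded with all derivatives. They therefore converge locally in $C^\infty$.

Since $dy=r^d\,dt\,d\theta$, the Lebesgue density $q$ of $\nu$ satisfies
$$q(x,x+r\theta)=r^{D-d}\,t^m\,\big(H(x,\theta)+o(1)\big),\qquad t=-\log r\to\infty. \tag{13}$$
Here $H$ is the smooth density of $\eta/m!$. The error tends to zero uniformly, with all derivatives in $(x,\theta,t)$. The function $H$ does not vanish identically over any window.

If all forward orbits in $S$ are dense, then $L_D$ is irreducible and its eigenvalue $1$ is simple. This eigenvalue continues analytically in $s$, and for real $s$ near $D$ it equals $e^{\Lambda(s)}$. Convexity gives $\Lambda'(D)>0$, so the pole is simple and $m=0$.

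**Step 4: eigenvalues.** If $M=\mathbb R^d$, place $X$ in a large torus. Let $K\ge0$ be the operator with kernel $q$ on $L^2(dx)$. It is bounded by (13) and Schur's test. The nonzero spectrum of $Q$ is that of $\varphi K\varphi$, where $\varphi=1_Op^{-1/2}$.

Let $K_0$ have kernel $\chi(r)r^{D-d}H(x,\theta)$. Since $0<D<d$, this is a classical pseudodifferential operator of order $-D$. Its principal symbol $a(x,\cdot)$ is the Fourier transform of $|w|^{D-d}H(x,w/|w|)$. In particular, $a$ is not identically zero over $O$.

Put $\tau=(\log N)/d$. We claim that for each fixed $\delta>0$,
$$s_{\lceil\delta N\rceil}(K-\tau^mK_0)=o(\tau^me^{-D\tau}). \tag{14}$$
Use a smooth partition of unity to split the kernel into one piece away from the diagonal and pieces $R_i$ supported in the shells $|t-i|\le1$. By (13), the derivatives of $R_i$ in $(x,y)$ of order $l\le d$ are bounded by $C\epsilon_ie^{i(d-D+l)}$, where
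$$\epsilon_i=|i^m-\tau^m|+o(i^m).$$
Schur's test gives
$$\|R_i\|_{L^2\to L^2}\le C\epsilon_ie^{-Di},\qquad \|R_i\|_{L^2\to H^d}\le C\epsilon_ie^{(d-D)i}.$$
Each $R_i$ is compact and the first bounds are summable, so $K$ is compact.

We have $\epsilon_i/\tau^m\to0$ when $i-\tau$ stays bounded, and always $\epsilon_i\le C\tau^m(1+|i-\tau|)^m$. Thus the sum over $i>\tau$ has norm $o(\tau^me^{-D\tau})$ on $L^2$. The remaining pieces have total norm $o(\tau^me^{(d-D)\tau})$ from $L^2$ to $H^d$. The $j$th singular value of the embedding $H^d\to L^2$ is $O(1/j)$, and $N=e^{d\tau}$. This proves (14).

Suppose first that $\varphi$ is replaced by a smooth function. Apply Birman–Solomyak to $\varphi K_0\varphi$. Use (14) and the inequality $s_{i+j-1}(B_1+B_2)\le s_i(B_1)+s_j(B_2)$ in both directions, and let $\delta\to0$. This gives
$$\lim_N\frac{N^{D/d}\,s_N(\varphi K\varphi)}{(\log N)^m}=d^{-m}\Big(\frac1{d(2\pi)^d}\iint_{|\xi|=1}|\varphi^2a|^{d/D}\,d\xi\,dx\Big)^{D/d}. \tag{15}$$
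The nonzero eigenvalues of $\varphi K\varphi$ are those of $K^{1/2}\varphi^2K^{1/2}$, so they increase with $\varphi^2$. Since $\partial O$ has zero volume, smooth approximation from above and below extends (15) to $\varphi=1_Op^{-1/2}$. The right side is then the positive constant $\kappa$. Summing the eigenvalues proves (2).

**Step 5: grid observations.** For the cubes $B\subset O$ of a grid of mesh $\varepsilon$, we have $N\asymp\varepsilon^{-d}$ and $\mu(B)\asymp\varepsilon^d$. Proposition 2 and (13) give
$$C_{TOT}=\sum_B\frac{\nu(B\times B)}{\mu(B)}\asymp\varepsilon^{D-d}\log^m(1/\varepsilon). \tag{16}$$
For the upper bound, integrate (13) over $r\le\sqrt d\,\varepsilon$. For the lower bound, restrict $x$ to the concentric half-size cubes and $r$ to $[\varepsilon/8,\varepsilon/4]$. ∎

### S7. Proofs of Theorem 4, Corollary 5 and Theorem 6

**Theorem 4.** The proof of Proposition 2 gives $C^{(j)}=\sum_B\nu_j(B\times B)/\mu(B)$.

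For $D<s<d$ and $\beta>e^{\Lambda(s)}$, inequality (10) gives $\nu_j(r^{-s})\le C\beta^j$. By (16),
$$C^{(j)}/C_{TOT}\le C\varepsilon^{s-D}\beta^j.$$
Take $s$ close to $D$, and then $\beta$ close to $e^{\Lambda(s)}$. This proves the first assertion.

For the second, we first show that $\|\nu_j-\nu\|_{TV}\le C\beta_0^j$ for some $\beta_0<1$. Choose $W=W_{D/2,\beta}$ with $\beta<1$, and let $P$ act on Borel functions with norm $\sup|F|/(1+W)$. By (10), $P$ is power bounded.

Split $P^k=\psi P^k+(1-\psi)P^k$, where $\psi$ is a cutoff that vanishes near the diagonal. The first term is compact by Lemma 9. The second has norm less than one if $1-\psi$ is supported sufficiently close to the diagonal. The uniform ergodic theorem [22] for such operators gives
$$P^j=\sum_\zeta\zeta^j\Pi_\zeta+O(\beta_0^j),$$
with finitely many $\zeta$ of modulus one. Each $\nu_0\Pi_\zeta$ is the limit in total variation of the Cesàro averages of $\zeta^{-j}\nu_j$. Since $\nu_j\to\nu$ weakly, it equals $\nu$ for $\zeta=1$ and vanishes otherwise. This proves the claimed bound.

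Now take $s<D$ close to $D$, and choose $\beta$ with $\beta_0<e^{\Lambda(s)}<\beta<1$. By (10),
$$|\nu_{j+1}-\nu|(W_{s,\beta})\le\beta\,|\nu_j-\nu|(W_{s,\beta})+C\beta_0^j.$$
Hence $|\nu_j-\nu|(r^{-s})\le C\beta^j$, and
$$1-C^{(j)}/C_{TOT}\le C\varepsilon^{s-D}\beta^j.$$
Taking $s$ close to $D$ and $\beta$ close to $e^{\Lambda(s)}$ proves the second assertion. ∎

**Corollary 5.** Given $\omega$, the copies are independent with law $\mu_\omega$. The averaged eigenfunctions are therefore orthogonal, with squared norms $(1+(R-1)c_i)/R$. Their conditional means have squared norms $c_i$. As in the sampling-noise formula of [5],
$$C_{TOT}=\sum_{i\le N}\frac{Rc_i}{1+(R-1)c_i}.$$
If $Rc_N\to\infty$, all terms tend to one uniformly. If $Rc_N$ is bounded along a subsequence, then by (2) the terms with $N/2\le i\le N$ stay bounded away from one along it. ∎

**Theorem 6.** Let $\mu_\omega$ now be the law of the state given the history of $u$. As in S2, $E[\mu_\omega\otimes\mu_\omega]$ is stationary for two copies with a common input $u$ and independent inputs $v,v'$.

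By analyticity and compactness, there is a word length at which, for every $x\in X$, the assumed rank is attained at almost every word. The two-copy map therefore has rank $2d$ somewhere for every pair in $X^2$, including pairs on the diagonal.

The proof of Lemma 10 gives smooth densities for $\mu$ and for this two-point measure. Thus $Q$ is trace class, and $C_{TOT}\le\operatorname{tr}Q$. ∎

### S8. The examples

**Proof of Proposition 7.** Each $T_u$ is an injective analytic local diffeomorphism with bounded image. With $c=W^{-1}v$, we have $T_u(x)=T_0(x+cu)$. Conservativity would make $\mu$ invariant under a nonzero translation of $\mathbb R^d$, which is impossible.

Write $h=Wx+b$ and $h'=Wy+b$. For $x\ne y$,
$$\big(W(T_uy-T_ux)\big)_i=\sum_lW_{il}\big[\tanh(h'_l+v_lu)-\tanh(h_l+v_lu)\big].$$
As $u\to\infty$, each term with $h'_l\ne h_l$ is asymptotic to a nonzero multiple of $e^{-2|v_l|u}$. At least one such term exists and the rates are distinct, so this analytic function is not identically zero. The same argument applies to $(W\,DT_u(x)\xi)_i$. Thus, after almost every word, all coordinates of $W(y-x)$, respectively $W\xi$, are nonzero.

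Let $G_u$ denote the action on pairs or on tangent vectors. Fix a starting point, and choose a word at which the endpoint map has the largest rank among all words of all lengths. By analyticity, we may also require the nonvanishing just proved. Rename the endpoint $(x,y)$ or $(x,\xi)$, and let $E\subset\mathbb R^{2d}$ be the image of the derivative there.

Appending two inputs $u,u'$ cannot increase the rank. Therefore
$$(DG_{u'}DG_u)^{-1}\partial_{u'}G_{u'}\in E\qquad\text{for all }u,u'.$$
This vector is $(Y_u(x),Y_u(y))$ for pairs and $(Y_u(x),DY_u(x)\xi)$ for tangent vectors, where
$$Y_u(x)=DT_u(x)^{-1}c=W^{-1}\operatorname{diag}\big(\cosh^2(h_i+v_iu)\big)\,c.$$
The functions $1$ and $e^{\pm2v_iu}$ are linearly independent, and every $c_i$ is nonzero. Comparing coefficients shows that $(W\oplus W)E$ contains, for each $i$ and both signs, the vectors
$$(e^{\pm2h_i}\mathbf e_i,\ e^{\pm2h'_i}\mathbf e_i),\qquad\text{respectively}\qquad(\mathbf e_i,\ \pm2(W\xi)_i\mathbf e_i).$$
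Since $h_i\ne h'_i$, respectively $(W\xi)_i\ne0$, these span $\mathbb R^{2d}$. ∎

**Proof of Proposition 8.** The state is $(x_{j-1},x_j)$, and each input acts by a diffeomorphism of the torus. The variables $x_1,x_2,\dots$ are independent and uniform, so $\mu$ is normalized Lebesgue measure. The Jacobian $1-a\cos x_{j-1}$ is not constant, so the system is dissipative.

Tangent vectors obey
$$\delta_{j+1}=-(1-a\cos x_{j-1})\,\delta_{j-1}-A\sin(x_j)\,\delta_j.$$
For uniform $x$ and every real $c$, we have $E\log|A\sin x+c|\ge\log(A/2)$. Conditioning on the variables preceding $x_j$ gives $E\log|\delta_{j+1}/\delta_j|\ge\log(A/2)$. Hence $\lambda\ge\log(A/2)>0$.

For two trajectories, put $\Delta_j=y_j-x_j$ and $\psi_j=x_j+\Delta_j/2$. The $\psi_j$, $j\ge1$, can replace the inputs as free local coordinates, and
$$\Delta_{j+1}=-\Delta_{j-1}+2a\sin(\Delta_{j-1}/2)\cos\psi_{j-1}-2A\sin(\Delta_j/2)\sin\psi_j.$$
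By injectivity, some $j\ge1$ has $\Delta_j\ne0$ modulo $2\pi$. Choose $\psi_j$ so that $\cos\psi_j\ne0$ and $\Delta_{j+1}\neq0$ modulo $2\pi$. Set $\psi_{j+1}=0$.

The derivative of $(\psi_j,\psi_{j+1})\mapsto(\Delta_{j+1},\Delta_{j+2})$ is then triangular and invertible. Passing to $(\Delta_{j+2},\Delta_{j+3})$ preserves the rank, because $a<1$ and $\cos\psi_{j+1}$ has zero derivative. The free variables $\psi_{j+2}$ and $\psi_{j+3}$ supply the other two dimensions. For tangent vectors the argument is identical, with $\psi_j=x_j$ and with $\delta_j$ replacing both $\Delta_j$ and $2\sin(\Delta_j/2)$. The system is therefore accessible.

Finally, the input can hold $x_j$ at any value $x_*$. For $x_*$ near zero, the tangent matrix has nonreal eigenvalues whose argument varies with $x_*$. Choose this argument to be an irrational multiple of $\pi$. The resulting directions are dense in the circle. Two further inputs reach any prescribed state and act on directions by a fixed homeomorphism. Every forward orbit in $S$ is therefore dense, so $m=0$. ∎
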